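# A short proof of the characterization of fptas's for min-max, max-min and min-max regret versions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aissi, Bazgan and Vanderpooten characterized the 0-1 problems, with a linear objective and non-negative integer coefficients, whose min-max or max-min version over a finite set of scenarios has a fully polynomial-time approximation scheme. The condition is that this version can be solved exactly in time polynomial in the input size and in the largest coefficient $c_{max}$. We give a short, self-contained proof that covers both versions at once and includes the running time. The scheme halves the coefficients until the optimal value falls below a fixed threshold. It calls the exact algorithm $O(\log\log c_{max})$ times, whatever the accuracy. The same rounding inequality yields their companion theorem on min-max regret versions of polynomial-time solvable problems.

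**Keywords:** min-max, max-min, min-max regret, approximation, fptas, scaling.

## 1 Introduction

When the objective coefficients of a combinatorial problem are uncertain, one can list their plausible values as a finite set of *scenarios*. A solution is then judged by its worst value over the scenarios, or by its largest distance to the optimum of a scenario. This gives the min-max (or max-min) and min-max regret versions of the problem. They are often *NP*-hard for two scenarios, but many have pseudo-polynomial algorithms when the number of scenarios is constant (see Kouvelis and Yu [7]).

Such algorithms are usually turned into fully polynomial-time approximation schemes (fptas's) by scaling, as done by Ibarra and Kim [6] for knapsack and by Warburton [9] and Hassin [5] for path problems. The difficulty is that the right scale depends on the unknown optimal value. For single-scenario subset selection problems, Pruhs and Woeginger [8] find it by ranking the coefficients, and Bentz and Le Bodic [2] obtain it from an approximate solution. Chen, Huang, Kanj and Xia [3] treat scalable problems that can be solved in time polynomial in the input size and the optimal value.

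For several scenarios, Aissi, Bazgan and Vanderpooten [1, Theorem 1] showed that a min-max or max-min version has an fptas exactly when it can be solved in time polynomial in the input size and the largest coefficient. Their proof, the simplest we know of, first establishes an approximate test for a guessed optimal value. It then narrows a pair of bounds by the geometric-mean search of [5], after treating a zero optimum separately.

In this paper, we prove the same theorem with no approximate test and no bounds to narrow. We halve the coefficients until the optimal value is below a threshold, and return an optimal solution of the first instance for which this happens. The preceding instance certifies that the error is small. The tools are known: rounding and truncating coefficients are both used in [1], stopping where the scaled optimum crosses a threshold is an idea of [3], and bisecting an exponent is a discrete form of the search in [5]. Our contribution is the shorter proof that results from treating truncation as an *exact* operation, separate from rounding.

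Section 2 fixes the notation. Section 3 proves the characterization and its counterpart for min-max regret [1, Theorem 2]. Section 4 applies the scheme to knapsack. No proof relies on a cited result.

## 2 Preliminaries

Let $\mathcal P$ be a problem of minimizing or maximizing $\sum_{i=1}^m c_ix_i$, with $c_i\in\mathbb N$, over a non-empty set $X\subseteq\{0,1\}^m$. As in [1], the coefficients can be changed without changing $X$. They are written in binary, so lowering them does not increase the size $|I|$ of an instance $I$. Throughout, $t\ge1$ is a given upper bound on the number of ones in a feasible solution. One can always take $t=m$.

### 2.1 Min-max, max-min and min-max regret versions

An instance has a set $S$ of $k$ scenarios, where $k$ need not be constant. Scenario $s$ has coefficients $c_1^s,\dots,c_m^s\in\mathbb N$, and $c_{max}=\max_{i,s}c_i^s$. Let $val(x,s)=\sum_i c_i^sx_i$, let $val_s^*$ be the optimal value of $\mathcal P$ in scenario $s$, and let $R(x,s)=|val(x,s)-val_s^*|$ be the regret of $x$. The three versions optimize a function $F$ over $X$:

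- Min-Max $\mathcal P$ minimizes $F(x)=\max_s val(x,s)$;
- Max-Min $\mathcal P$ maximizes $F(x)=\min_s val(x,s)$;
- Min-Max Regret $\mathcal P$ minimizes $F(x)=\max_s R(x,s)$.

In each case, $opt(I)$ denotes the optimal value.

### 2.2 Approximation

An fptas receives $I$ and $\varepsilon\in(0,1]$ and, in time polynomial in $|I|$ and $1/\varepsilon$, returns a solution $x$ such that $F(x)$ is within a factor $1+\varepsilon$ of $opt(I)$. Since $1-\frac\varepsilon2\ge\frac1{1+\varepsilon}$, it suffices to obtain $|F(x)-opt(I)|\le\frac\varepsilon2\,opt(I)$.

As in [1], the stated running times count the calls to exact algorithms. The remaining work is $O(km)$ arithmetic operations per call. Logarithms are in base 2 and are taken to be at least 1 inside $O(\cdot)$.

A non-decreasing polynomial time bound $r$ satisfies $r(n,5y)=O(r(n,y))$. Indeed, if its degree is at most $d$, interpolation writes $r(n,5y)$ as a fixed linear combination of the values $r(n,iy/d)$, $0\le i\le d$, which lie in $[0,r(n,y)]$.

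## 3 General approximation schemes

For $\delta\ge1$, let $I_\delta$ be the instance $I$ with coefficients $\lfloor c_i^s/\delta\rfloor$. A subscript $\delta$ marks quantities computed in $I_\delta$. Rounding down to a multiple of $\delta$ loses less than $\delta$ on each of at most $t$ terms, so

$$\delta\,val_\delta(x,s)\;\le\; val(x,s)\;\le\;\delta\,val_\delta(x,s)+t\delta\qquad\text{for all }x\in X,\ s\in S.\tag{1}$$

### 3.1 Min-max and max-min

**Theorem 1** *Max-Min $\mathcal P$ (resp. Min-Max $\mathcal P$) has an fptas if and only if some algorithm $A$ finds an optimal solution of each of its instances $I$ in time $r(|I|,c_{max})$, where $r$ is a non-decreasing polynomial.*

*The fptas runs in time $O(\log\log c_{max}\cdot r(|I|,\frac t\varepsilon))$, and hence within the bound $O(\log\frac{\log (m\,c_{max})}{\log(1+\varepsilon)}\cdot r(|I|,\frac t\varepsilon))$ of [1].*

**Proof:** ($\Leftarrow$) Let $K=\lceil 4t/\varepsilon\rceil$, and call an instance *small* if its optimal value is less than $K$.

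*One call to $A$ decides whether an instance $J$ is small, and solves it if so.* Replace each coefficient larger than $K$ by $K$, and run $A$. The replacement does not change $\min\{K,val(x,s)\}$ for any $x$ and $s$, because a sum containing a replaced term is at least $K$ both before and after. Hence it does not change the function $\min\{K,F\}$ either. The solution $x$ returned by $A$ optimizes this function, so in $J$ we have

$$\min\{K,F(x)\}=\min\{K,opt(J)\}.\tag{2}$$

Thus $J$ is small if and only if $F(x)<K$, and in that case $x$ is optimal for $J$.

*The scheme.* Find the first $\delta$ among $1,2,4,\dots$ for which $I_\delta$ is small, and return an optimal solution $x$ of $I_\delta$.

*Accuracy.* If $\delta=1$, then $x$ is optimal for $I$. Otherwise $I_{\delta/2}$ is not small, so (1) gives

$$opt(I)\ge\tfrac\delta2\,opt(I_{\delta/2})\ge\tfrac\delta2K.$$

Inequalities (1) are preserved by minima and maxima over $s$ and over $x$. Since $F_\delta(x)=opt(I_\delta)$, both $F(x)$ and $opt(I)$ lie between $\delta\,opt(I_\delta)$ and $\delta\,opt(I_\delta)+t\delta$. Therefore

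$$|F(x)-opt(I)|\;\le\; t\delta\;\le\;\frac{2t}K\,opt(I)\;\le\;\frac\varepsilon2\,opt(I).$$

*Running time.* The value $opt(I_{2^j})$ is non-increasing in $j$ and is zero once $2^j>c_{max}$. Ordinary binary search on $j$ therefore finds $\delta$ and $x$ with $O(\log\log c_{max})$ calls to $A$. As $K\le5t/\varepsilon$, each call takes time at most $r(|I|,K)=O(r(|I|,\frac t\varepsilon))$. The second bound in the statement follows from $\log(1+\varepsilon)\le1$.

($\Rightarrow$) We use the classical integrality argument [4]. Run the fptas with $\varepsilon=1/(m\,c_{max}+1)$, which takes time polynomial in $|I|$ and $c_{max}$. The error is an integer and is at most $\varepsilon\,opt(I)<1$, so it is zero. □

### 3.2 Min-max regret

Truncation does not preserve small regrets, so the condition now involves a bound on the optimal value. The scale can be read from the average scenario, as in [1], and the error bound comes directly from (1).

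**Theorem 2** *Let $\mathcal P$ be solvable in time $p(n)$, where $p$ is a non-decreasing polynomial. Min-Max Regret $\mathcal P$ has an fptas if and only if some algorithm $A$, given $I$ and an upper bound $U$ on $opt(I)$, finds an optimal solution in time $r(|I|,U)$, where $r$ is a non-decreasing polynomial. The fptas runs in time $(k+1)p(|I|)+r(|I|,\frac{2tk}\varepsilon+t)$.*

*The equivalence also holds if $A$ accepts only bounds $U$ that are at most $k$ times a lower bound on $opt(I)$. The time bound then holds up to a constant factor.*

**Proof:** ($\Leftarrow$) Solve $\mathcal P$ in each scenario, and once more with coefficients $\sum_s c_i^s$. The last solution $z$ minimizes $\sum_sR(x,s)$ over $X$. Let $L=\frac1k\sum_sR(z,s)$. The maximum of $k$ non-negative numbers lies between their mean and their sum, so

$$L\le opt(I)\le F(z)\le kL.\tag{3}$$

Let $\delta=\max\{1,\frac{\varepsilon L}{2t}\}$. By (1), rounding lowers each of $val(x,s)$ and $val_s^*$ by an amount in $[0,t\delta]$. Hence

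$$|R(x,s)-\delta R_\delta(x,s)|\le t\delta\qquad\text{for all }x\in X,\ s\in S.\tag{4}$$

In particular, $opt(I_\delta)\le kL/\delta+t\le\frac{2tk}\varepsilon+t$. Run $A$ on $I_\delta$ with this last bound and return its solution $x$. The total time is as stated.

If $\delta=1$, then $x$ is optimal. Otherwise, by (4), both $F(x)$ and $opt(I)$ are within $t\delta$ of $\delta\,opt(I_\delta)$. Thus $F(x)-opt(I)\le2t\delta=\varepsilon L\le\varepsilon\,opt(I)$.

If $A$ accepts only restricted bounds, give it the bounds $L_\delta$ and $U=kL_\delta$ that (3) provides for $I_\delta$. This requires solving $\mathcal P$ another $k+1$ times. By (4), $L_\delta\le L/\delta+t$, so $U\le3tk/\varepsilon$.

($\Rightarrow$) Run the fptas with $\varepsilon=1/(U+1)$. Its error is an integer smaller than 1. □

The restriction on $U$ appears in the statement of [1, Theorem 2], whose proof uses the bound $\frac{2tk}{\varepsilon}+t$ directly. This is why we have treated both readings.

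### 3.3 General remarks

The search in Theorem 1 asks an exact, monotone question about an integer $j$. Four parts of the proof in [1] then become unnecessary.

1. The approximate test, whose two implications compare an original, a rounded and a truncated instance, is replaced by the identity (2).
2. The geometric-mean search needs approximate square roots and a convergence analysis, both cited from [5]. Here the scale is needed only up to a factor 2, and the accuracy comes from $K$ alone. This also removes $m$ and $\varepsilon$ from the bound on the number of calls.
3. No auxiliary instance is needed to detect $opt(I)=0$, since such an instance is already small.
4. Min-max needs no separate adaptation, since no step depends on the direction of optimization.

## 4 Application to knapsack

The one application in [1] that invokes Theorem 1 is Max-Min Knapsack. Its running time [1, Corollary 8] can be recovered from the scheme above. As in [1], we first compute a constant-factor estimate and then scale once.

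**Corollary 1** *For $m$ items and a constant number $k$ of scenarios, Max-Min Knapsack has an fptas using $O(m^{k+1}\log\log c_{max}+m^{k+1}/\varepsilon^k)$ arithmetic operations.*

**Proof:** The scheme uses $A$ only to obtain a solution satisfying (2). Define the state of a set of items $x$ as the vector $(\min\{K,val(x,s)\})_{s\in S}$. Adding item $i$ sends state $v$ to $(\min\{K,v_s+c_i^s\})_{s\in S}$. Process the items in order, keeping for each reachable state its least weight and a back pointer. Among the final states whose weight fits the capacity, choose one maximizing $\min_sv_s$. This gives (2) in $O(mK^k)$ operations.

Run the scheme with $t=m$ and accuracy 1, so that $K=4m$. The value $L$ of its solution satisfies $L\le opt(I)\le2L$. For $\delta=\max\{1,\frac{\varepsilon L}{2m}\}$, we have $opt(I_\delta)\le2L/\delta\le4m/\varepsilon$. One more run of the dynamic program, with $K=\lfloor4m/\varepsilon\rfloor+1$, therefore solves $I_\delta$. The error in $I$ is zero if $\delta=1$. Otherwise, by (1), it is at most $m\delta\le\frac\varepsilon2\,opt(I)$. □

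## 5 Conclusions

The characterization of fptas's for min-max and max-min versions follows from two facts: truncation at $K$ preserves every value below $K$, and rounding at scale $\delta$ changes every value by at most $t\delta$. Halving until the optimum drops below $K$ combines them. As in [1], the exact pseudo-polynomial algorithm must still be supplied for each problem.
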